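# ON PIECEWISE-LINEAR IMAGES AND TOTAL SCALED-GRADIENT VARIATION: A NUCLEAR-NORM LIMIT AND AN EXPLICIT EDGE COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total scaled-gradient variation (TSGV), which integrates the Frobenius norm of $\nabla(\psi(|\nabla u|)\nabla u)$, was designed to model piecewise-linear structure. We ask how much TSGV is needed to approximate a given image by continuous piecewise-linear ones. We work on convex polytopes in dimension $d\ge2$, with decreasing $C^1$ scaling functions such that $s\psi(s)$ has positive derivative and tends to $1$. For a $C^2$ image, the least limiting cost is the integral of the nuclear norm of the same matrix, which can be $\sqrt d$ times the TSGV. We extend this formula to images with creases and edges. It is a lower bound for every image of bounded variation, and it is exact whenever the approximate gradient is bounded or has bounded variation. For the divergence form of the model and $C^2$ images, singular values are replaced by absolute values of eigenvalues. These results carry the density theorem for the Hessian–Schatten variation over to nonconvex regularizers that admit discontinuities.

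**Keywords.** Image denoising; piecewise-linear structure; high-order method; nuclear norm; density in energy.

**AMS subject classifications.** 49J45; 68U10; 94A08.

## 1. Introduction

A variational denoising method estimates an image from an observation $f:\Omega\to\mathbb R$ by minimizing the sum of a fidelity term and a regularizer. The regularizer is usually designed around a class of simple images. For the total variation [11], this is the class of piecewise-constant images. By the coarea formula, every image is a limit of such images with no increase of total variation.

High-order regularizers aim at richer structures. Examples use the Hessian [8], the mean curvature [15] and the Weingarten map [14]. Starting from piecewise-linear images, Wu, Su and Zhang [13] unified these through the TSGV model

$$\inf_u\Big\{E_\lambda(u):=\lambda\int_\Omega\|\mathrm H_\psi(u)\|_{\rm F}\,dx+\frac1p\int_\Omega|u-f|^p\,dx\Big\},\qquad \mathrm H_\psi(u)=\nabla\big(\psi(|\nabla u|)\nabla u\big),\tag{1.1}$$

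and its divergence form

$$\inf_u\Big\{\lambda\int_\Omega|\operatorname{tr}\mathrm H_\psi(u)|\,dx+\frac1p\int_\Omega|u-f|^p\,dx\Big\}.\tag{1.2}$$

They proved contrast preservation for a disk and a corner within special families of smooth competitors. A convergent algorithm for a penalized discrete model was later given in [12].

The design of (1.1) raises a question that seems not to have been considered. *Are piecewise-linear images dense in energy for TSGV, and if not, which regularizer do they produce in the limit?*

The answer is known in the convex case $\psi\equiv1$. Ambrosio, Aziznejad, Brena and Unser [1] proved in the plane that continuous piecewise-linear functions are dense in energy for the nuclear norm of the Hessian. Ambrosio, Brena and Conti [2] proved this in all dimensions. Both works use meshes aligned with the eigenvectors of the Hessian. A related link between dihedral angles and total absolute curvature appears in [10]. In one dimension, where no matrix norm has to be chosen, a functional similar to TSGV was relaxed in [6].

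A nonconstant $\psi$ brings three difficulties. The functional is nonconvex. The matrix $\mathrm H_\psi(u)$ is not symmetric, and creases aligned with the Hessian are in general too expensive. Moreover, bounded energy allows discontinuities to form. Under Assumptions A1–A2 below, we obtain the following results.

- We prove an explicit lower bound for the limiting cost of every image of bounded variation. It consists of a nuclear-norm term and an edge term independent of the contrast (Theorem 3.1).
- We show that the bound is attained under a mild condition on the set of large slopes. This covers images of bounded Hessian and piecewise-smooth images with bounded slopes (Theorem 4.1).
- We deduce that (1.1) restricted to piecewise-linear images is a nuclear-norm model. For $C^2$ data whose Hessian has rank at least two somewhere, the restriction strictly raises the infimum when $\lambda$ is small (Theorem 5.1).
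- For (1.2) and $C^2$ images, we show that the limiting cost integrates the sum of the absolute eigenvalues of $\mathrm H_\psi(u)$ (Theorem 5.2).

Section 2 gives the setting and two matrix lemmas. Sections 3 and 4 prove the lower and upper bounds. Section 5 returns to the denoising models, and Section 6 states what remains open.

## 2. The piecewise-linear closure of TSGV: from the Frobenius norm to the nuclear norm

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded open convex polytope, and fix $p\in[1,\infty)$. We use the first two assumptions of [13].

- Assumption A1: $\psi:[0,\infty)\to(0,\infty)$ is decreasing and $C^1$.
- Assumption A2: $\phi(s):=s\psi(s)$ satisfies $\phi'>0$ and $\lim_{s\to\infty}\phi(s)=1$.

Put $\Phi(\xi)=\psi(|\xi|)\xi$ and $A(\xi)=D\Phi(\xi)$. The matrix $A(\xi)$ is symmetric, with eigenvalues $\phi'(|\xi|)$ and $\psi(|\xi|)$ in $(0,\psi(0)]$. Thus $\Phi$ is a monotone, Lipschitz, $C^1$ diffeomorphism of $\mathbb R^d$ onto the open unit ball. We write $\|\cdot\|_*$ for the nuclear norm (the sum of the singular values), $\mathcal L$ for Lebesgue measure, and $\mathcal H$ for $(d-1)$-dimensional Hausdorff measure.

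Let $\mathscr P$ be the set of functions that are affine on each cell of some finite polyhedral partition of $\Omega$, and let $\mathscr P_c$ consist of the continuous ones. For $v\in\mathscr P_c$, the regularizers in (1.1) and (1.2) are

$$\mathcal R(v)=\sum_F\mathcal H(F)\,\big|[\Phi(\nabla v)]_F\big|,\qquad \mathcal R_{\rm div}(v)=\sum_F\mathcal H(F)\,\big|[\Phi(\nabla v)]_F\cdot n_F\big|.$$

Here $F$ runs over the interior faces, called creases, $n_F$ is the unit normal, and $[\cdot]_F$ is the jump. Our object is the *piecewise-linear closure*

$$\overline{\mathcal R}(u)=\inf\Big\{\liminf_n\mathcal R(v_n):\ v_n\in\mathscr P_c,\ v_n\to u\text{ in }L^p(\Omega)\Big\}.$$

It is lower semicontinuous in $L^p$. We define $\overline{\mathcal R}_{\rm div}$ in the same way. A second argument indicates a domain other than $\Omega$.

Our notation for $BV$ follows [3]. For $u\in BV(\Omega)$, $\nabla u$ is the approximate gradient, $D^cu$ and $D^ju$ are the Cantor and jump parts of $Du$, and $\tilde u$ is the approximate limit. The normal $\nu_u$ of the jump set $J_u$ points towards the larger trace $u^+$.

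We call $u$ *admissible* if $V:=\Phi(\nabla u)\in BV(\Omega;\mathbb R^d)$ and $\tilde V\cdot D^cu=|D^cu|$. In that case we define the measure

$$\mathcal N(u;B)=|DV|_*(B\setminus J_u)+\int_{B\cap J_u}\big(|V^+-\nu_u|+|V^--\nu_u|\big)\,d\mathcal H,\tag{2.1}$$

where $|\cdot|_*$ is the variation in the nuclear norm. We put $\mathcal N(u)=\mathcal N(u;\Omega)$, and $\mathcal N(u)=\infty$ if $u$ is not admissible. Since $|V|\le1$,

$$\mathcal N(u;B)\le4\mathcal H(B)\quad\text{for every Borel set }B.\tag{2.2}$$

The nuclear and Frobenius norms agree on rank-one matrices, so $\mathcal N=\mathcal R$ on $\mathscr P_c$. For $u\in C^2(\overline\Omega)$, we have $\mathrm H_\psi(u)=A(\nabla u)\nabla^2u$ and $\mathcal N(u)=\int_\Omega\|\mathrm H_\psi(u)\|_*dx$.

A fine family of creases with normal $n$ produces a Hessian $c\,n\otimes n$ at cost $|c||An|$. The first lemma shows that such families suffice to reach the nuclear norm.

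**Lemma 2.1.** *Let $A$ be symmetric positive definite and $M$ symmetric. There is a decomposition $M=\sum_ic_i\,n_i\otimes n_i$, with linearly independent unit vectors $n_i$, such that*

$$\sum_i|c_i||An_i|=\|AM\|_*.$$

*There is another such decomposition with $\sum_i|c_i|\,n_i\cdot An_i=\|A^{1/2}MA^{1/2}\|_*$.*

*Proof.* Write $AM=UP$, with $U$ orthogonal and $P=(MA^2M)^{1/2}$. The matrices $P$ and $M$ have the same kernel, hence the same range. On this range, let $e_i$ be an orthonormal eigenbasis of $P^{-1/2}MP^{-1/2}$, with eigenvalues $\gamma_i$. The vectors $m_i=P^{1/2}e_i$ are linearly independent, and

$$P=\sum_im_i\otimes m_i,\qquad M=\sum_i\gamma_i\,m_i\otimes m_i.$$

The identity $AM=UP$ therefore forces $\gamma_iAm_i=Um_i$. Hence

$$\sum_i|\gamma_i||Am_i||m_i|=\sum_i|m_i|^2=\operatorname{tr}P=\|AM\|_*.$$

Take $n_i=m_i/|m_i|$ and $c_i=\gamma_i|m_i|^2$. For the second claim, use $m_i=A^{-1/2}e_i$, where $e_i$ is an orthonormal eigenbasis of $A^{1/2}MA^{1/2}$. ∎

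**Remark 2.1.** Let $A=\operatorname{diag}(\alpha,\beta)$ and $M=e_1\otimes e_2+e_2\otimes e_1$. Creases normal to the eigenvectors of $M$ cost $\sqrt{2(\alpha^2+\beta^2)}$. Creases normal to $(\sqrt\beta,\pm\sqrt\alpha)$ cost $\alpha+\beta=\|AM\|_*$. If $\alpha\ne\beta$, the second pair is oblique and strictly cheaper.

The second lemma accounts for the edge term.

**Lemma 2.2.** *Let $T$ be symmetric positive semidefinite with $\operatorname{tr}T\ge1$, and let $|a|\le1=|\nu|$. Then $\|T-a\otimes\nu\|_*\ge|\nu-a|$.*

*Proof.* Assume $a\ne\nu$, and put $e=(\nu-a)/|\nu-a|$ and $c=e\cdot\nu\ge0$. The matrix $U=cI+e\otimes\nu-\nu\otimes e$ is a rotation on $\operatorname{span}\{e,\nu\}$ and equals $cI$ on the orthogonal complement. Its operator norm is at most $1$, and $U\nu=e$. Thus

$$\|T-a\otimes\nu\|_*\ge U:(T-a\otimes\nu)=c\operatorname{tr}T-a\cdot e\ge e\cdot(\nu-a)=|\nu-a|.\qquad∎$$

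## 3. A lower bound for all images of bounded variation

We split the derivative of the scaled gradient according to the grey level. The limit field is then identified by Minty's monotonicity argument [9].

**Theorem 3.1.** *Let $\psi$ satisfy A1–A2. If $v_n\in\mathscr P_c$ converges in $L^1$ to $u\in BV(\Omega)$, then $\liminf_n\mathcal R(v_n)\ge\mathcal N(u)$.*

*Proof.* We may assume that $\mathcal R(v_n)$ has a finite limit. Put $V_n=\Phi(\nabla v_n)$. Along a subsequence, $V_n\to V\in BV$ in $L^1$ and $|DV_n|_*\overset*\rightharpoonup\mu$. Then $|V|\le1$, $\mu\ge|DV|_*$ and $\mu(\Omega)\le\lim\mathcal R(v_n)$.

Let $g:\mathbb R\to[0,1]$ be nondecreasing and $C^1$, with $g'$ compactly supported. We have

$$D(g(v_n)V_n)=g(v_n)DV_n+T_n,\qquad T_n=g'(v_n)\,V_n\otimes\nabla v_n\,\mathcal L.$$

The measure $T_n$ is symmetric positive semidefinite, because $V_n$ is a positive multiple of $\nabla v_n$. Taking the trace and testing with a cutoff function shows that $T_n$ has locally bounded mass. Along a further subsequence, $T_n$ and $g(v_n)DV_n$ converge locally weakly to measures $T$ and $\Lambda$. Here $T$ is positive semidefinite, and

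$$D(g(u)V)=\Lambda+T,\qquad|\Lambda|_*+|DV-\Lambda|_*\le\mu.\tag{3.1}$$

For every $\xi\in\mathbb R^d$, monotonicity gives $g'(v_n)(V_n-\Phi(\xi))\cdot(\nabla v_n-\xi)\ge0$. In the limit,

$$\operatorname{tr}T\ge\Phi(\xi)\cdot Dg(u)+g'(u)\,(V-\Phi(\xi))\cdot\xi\,\mathcal L.\tag{3.2}$$

We first restrict these relations to the set where both $u$ and $V$ have approximate limits. There, the chain rule [3, Theorem 3.96] gives

$$D(g(u)V)=g(\tilde u)DV+g'(\tilde u)\,\tilde V\otimes Du.$$

By (3.1), it follows that $\operatorname{tr}T\le g'(\tilde u)\tilde V\cdot Du+2\mu$ on this set. Together with (3.2), this yields

$$g'(\tilde u)\,\zeta_\xi\ge-2\mu,\qquad \zeta_\xi:=(\tilde V-\Phi(\xi))\cdot\big((\nabla u-\xi)\mathcal L+D^cu\big).$$

Neither $\mu$ nor $\zeta_\xi$ depends on $g$. Take densities with respect to $\mu+|\zeta_\xi|$, and let $g$ run through a countable family with $\sup_gg'(s)=\infty$ for every $s$. We obtain $\zeta_\xi\ge0$.

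Apply this to a countable dense set of $\xi$. The absolutely continuous part shows that, almost everywhere, $(V-\Phi(\xi))\cdot(\nabla u-\xi)\ge0$ for all $\xi$. Choosing $\xi=\nabla u-se$ with $e$ arbitrary and letting $s\downarrow0$ gives $V=\Phi(\nabla u)$. Since the range of $\Phi$ is the open unit ball, the singular part gives $\tilde V\cdot D^cu=|D^cu|$. Hence $u$ is admissible.

It remains to treat $J_u$. For rational $a<b$, consider $J_{ab}=\{x\in J_u:u^-<a<b<u^+\}$. Choose $g=0$ on $(-\infty,a]$ and $g=1$ on $[b,\infty)$. Denote densities with respect to $\mathcal H\llcorner J_{ab}$ by a dot. From (3.1),

$$\dot\Lambda=V^+\otimes\nu_u-\dot T,\qquad (V^+-V^-)\otimes\nu_u-\dot\Lambda=\dot T-V^-\otimes\nu_u.$$

From (3.2), $\operatorname{tr}\dot T\ge\sup_\xi\Phi(\xi)\cdot\nu_u=1$. Lemma 2.2 and (3.1) now give

$$\dot\mu\ge|V^+-\nu_u|+|V^--\nu_u|.$$

The sets $J_{ab}$ cover $J_u$, and $\mu\ge|DV|_*$ off $J_u$. Thus $\mu\ge\mathcal N(u;\cdot)$. ∎

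## 4. Optimal piecewise-linear approximation

We construct approximations first for smooth images, then for discontinuous piecewise-linear images, and finally for general images.

### 4.1. Smooth images

Different crease families are joined by truncation, so no mesh has to conform to them.

**Lemma 4.1.** *Let $v$ be $C^2$ near $\overline\Omega$, and let $W\subset\Omega$ be open with $|\partial W|=0$. There are $v_n\in\mathscr P_c$ converging uniformly to $v$ such that*

$$\limsup_n\mathcal R(v_n;W)\le\int_W\|\mathrm H_\psi(v)\|_*\,dx.$$

*On each compact subset of $\overline\Omega$ contained in the interior of $\{\nabla^2v=0\}$, we have $v_n=v$ for large $n$. The same statement holds for $\mathcal R_{\rm div}$, with integrand $\|A(\nabla v)^{1/2}\nabla^2v\,A(\nabla v)^{1/2}\|_*$.*

*Proof.* Cover $\overline\Omega$ by closed grid cubes $Q$ of small side $r$. Choose $x_Q\in Q$, with $\nabla^2v(x_Q)=0$ if possible. Put $A_Q=A(\nabla v(x_Q))$ and $M_Q=\nabla^2v(x_Q)$. Let $\omega(r)\to0$ bound the oscillations of $A(\nabla v)$ and $\nabla^2v$ on the cubes. Decompose $M_Q=\sum c_in_i\otimes n_i$ by Lemma 2.1. The sums $\sum|c_i|$ are bounded uniformly, since $A_Q^{-1}$ and $M_Q$ are.

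Let $h=r/k$ with $k\in\mathbb N$, and let $I_h$ be linear interpolation on the standard simplicial subdivision of the grid of side $h$. Let $\beta_h$ be the linear interpolant of $s^2/2$ at the nodes $h\mathbb Z$. On $Q$, set

$$q(x)=\tfrac12x\cdot M_Qx,\qquad q_h(x)=\sum_ic_i\beta_h(n_i\cdot x),\qquad b_h=q_h-I_hq.$$

Then $|b_h|\le C_0h^2$ and $|\nabla b_h|\le C_0h$, with $C_0$ independent of $h$. With $\eta=C_0h\operatorname{dist}(\cdot,\partial Q)$, define

$$v_h=I_hv+\max\{-\eta,\min\{b_h,\eta\}\}\quad\text{on }Q.$$

The correction vanishes on $\partial Q$, so $v_h\in\mathscr P_c$. Moreover $v_h-v=O(h^2)$ and $\nabla v_h-\nabla v=O(h)$.

In each cell of side $h$, the function $v_h$ has boundedly many affine pieces. Its creases there have area $O(h^{d-1})$ and gradient jumps $O(h)$. Hence the $O(h^{1-d})$ cells adjacent to the boundaries $\partial Q$ cost $O(h)$ in total.

In the rest of $Q$, we have $v_h=I_h(v-q)+q_h$. The first term has gradient jumps at most $C\omega(r)h$, on faces of total area at most $C|Q|/h$. The second has gradient jumps $c_ihn_i$ on the hyperplanes $n_i\cdot x\in h\mathbb Z$, whose area in $Q$ is $(|Q|+o(1))/h$. Across each crease,

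$$[\Phi(\nabla v_h)]=\bar A\,[\nabla v_h],\qquad\|\bar A-A_Q\|\le\omega(r)+o(1),$$

where $\bar A$ averages $A$ between the two gradients. Consequently,

$$\limsup_{h\to0}\mathcal R(v_h;W)\le\sum_{Q\cap\overline W\ne\emptyset}|Q|\big(\|A_QM_Q\|_*+C\omega(r)\big).$$

A diagonal sequence with $r\to0$ gives the bound. On cubes meeting $\{\nabla^2v=0\}$ we have $v_h=I_hv$, which gives the second claim. For $\mathcal R_{\rm div}$, use the second decomposition in Lemma 2.1 and take normal components of the jumps. ∎

### 4.2. Piecewise-linear images with edges

**Lemma 4.2.** *If $w\in\mathscr P$, then $\overline{\mathcal R}(w)\le\mathcal N(w)$.*

*Proof.* Refine the partition so that its closed cells $P_i$ are convex and meet face to face, with $w=\ell_i$ affine on $P_i$. Let $d_i$ be the maximum of $0$ and the outward signed distances to the facet hyperplanes of $P_i$. Define

$$w_k=\min_i(\ell_i+kd_i)\in\mathscr P_c.$$

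These functions are uniformly bounded. They equal $w$ for large $k$ on compact subsets of the open cells, so $w_k\to w$ in $L^p$.

Let $Z$ be the union of the $(d-2)$-faces and of the sets $F\cap\{\ell_i=\ell_j\}$, where $F=P_i\cap P_j$ is a facet on which $\ell_i\not\equiv\ell_j$. The creases of $w_k$ lie in a number of hyperplanes bounded independently of $k$. Their area in the $r$-neighborhood of $Z$, and hence their cost there, is $O(r)$.

Near a point of a common facet $F$ outside $Z$, and for large $k$,

$$w_k=\min\{\ell_i+ks^+,\ \ell_j+ks^-\},$$

where $s$ is the signed distance to $F$, positive in $P_j$. If $\ell_i\equiv\ell_j$ on $F$, then $w_k=w$ there. Otherwise we may assume $\ell_i<\ell_j$ locally. Then $w_k$ has two creases converging to $F$, and between them its gradient is $\nabla\ell_i+k\nu_w$. Since $\Phi(\nabla\ell_i+k\nu_w)\to\nu_w$, their cost tends to the edge term in (2.1).

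Thus $\limsup_k\mathcal R(w_k)\le\mathcal N(w)+O(r)$, and we let $r\to0$. ∎

### 4.3. General images

Consider the class

$$\mathscr X=\{u\in BV\cap L^\infty:\ D^cu=0,\ \mathcal H(J_u)<\infty,\ \nabla u\in BV\cap L^\infty\}.$$

For $u\in\mathscr X$, put

$$\sigma_u=|D\nabla u|+\mathcal H\llcorner J_u,\qquad m_u=|D^j\nabla u|+\mathcal H\llcorner J_u.$$

Then $\mathcal N(u;\cdot)\le C\sigma_u$. We need a weak form of the Poincaré inequality of [7]. If $B$ is bounded, open and convex, and $w\in BV(B)$ has median $0$ and no Cantor part, then for $\tau>0$,

$$|\{|w|>\tau\}|\le C_B\Big(\frac1\tau\int_B|\nabla w|\,dx+\mathcal H(J_w)\Big).\tag{4.1}$$

This follows by applying the $BV$ Poincaré inequality to the truncation of $w$ at $\pm\tau$. For a cube of side $2h$, one has $C_B=Ch$.

The next lemma flattens most of the edges and creases.

**Lemma 4.3.** *Let $u\in\mathscr X$ and $\varepsilon>0$. There are $\hat u\in\mathscr X$ and a finite union $O$ of open balls with disjoint closures in $\Omega$, such that in each ball $\hat u$ is affine on both sides of a hyperplane, and*

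$$\|\hat u-u\|_p<\varepsilon,\qquad m_{\hat u}(\Omega\setminus O)<\varepsilon,$$

$$\mathcal N(\hat u)<\mathcal N(u)+\varepsilon,\qquad|D\nabla\hat u|(\Omega)<|D\nabla u|(\Omega)+\varepsilon.$$

*Proof.* Put $G=\nabla u$ and $J=J_u\cup J_G$. For $x\in J$, define $U_\rho(y)=u(x+\rho y)/\rho$ on the unit ball $B$. This rescaling multiplies all our measures by $\rho^{1-d}$. At $\mathcal H$-almost every $x\in J$, there is a normal $\nu$, equal to $\nu_u$ on $J_u$, with the following properties as $\rho\to0$ [3, Chapters 2–3].

- The functions $u$ and $G$ have one-sided limits $u^\pm$ and $\xi^\pm$. In particular, $\nabla U_\rho\to\xi^\pm$ in $L^1$ on the two half-balls.
- The rescalings of $\mathcal H\llcorner J_u$, $|DG|$ and $\mathcal N(u;\cdot)$ converge weakly to $\mathcal H\llcorner\nu^\perp$ times their respective densities at $x$.

The densities of $m_u$ and $\mathcal N(u;\cdot)$ at such a point are positive.

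*Step 1: the local model.* If $x\notin J_u$, then $\xi^+-\xi^-$ is parallel to $\nu$. To see this, subtract a median from $U_\rho$ and truncate at $\pm K$, where $K>2\|G\|_\infty$. Since $\mathcal H(J_{U_\rho})\to0$, a subsequence converges in $L^1$ to a $\|G\|_\infty$-Lipschitz function with median $0$. Its modulus is below $K$, so the truncation acts on sets of vanishing volume. The limit therefore has gradients $\xi^\pm$ on the half-balls, and its continuity proves the claim.

Fix $\kappa\in(0,1/4)$, and put $B'=(1-\kappa)B$ and $B^\pm=B\cap\{\pm y\cdot\nu>\kappa\}$. Let

$$\ell(y)=\xi^\pm\cdot y+c^\pm_\rho\quad\text{for }\pm y\cdot\nu>0,\qquad w=U_\rho-\ell.$$

If $x\notin J_u$, choose $c_\rho^+=c_\rho^-$ so that $w$ has median $0$ on $B$. Then $\ell$ is continuous. If $x\in J_u$, choose $c_\rho^\pm$ so that $w$ has median $0$ on each of $B^\pm$. Then $\rho c_\rho^\pm\to u^\pm$, so $\ell$ jumps upwards across all of $B\cap\nu^\perp$ for small $\rho$.

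In both cases, $\ell$ has the same surface densities as $u$ has at $x$. Since $B'$ is smaller than $B$, for small $\rho$ we have

$$\mathcal N(\ell;B')\le\mathcal N(U_\rho;B),\qquad|D\nabla\ell|(B')\le|D\nabla U_\rho|(B).\tag{4.2}$$

*Step 2: joining the model to $u$.* On $B^\pm$, we have $\nabla w\to0$ in the $BV$ norm and $\mathcal H(J_w\cap B^\pm)\to0$. By (4.1), $w\to0$ in measure there. The coarea formula provides $s_\rho\in(1,2)$ such that $\{|w|>s_\rho\}$ has vanishing volume and relative perimeter in $B^\pm$.

Let $Z=(B^+\cup B^-)\cap\{|w|\le s_\rho\}$. Take $\chi\in C_c^\infty(B;[0,1])$ equal to $1$ near $\overline{B'}$, and put $z=\chi w1_Z$. On $B^\pm$, both $z$ and $\nabla z$ tend to $0$ in the $BV$ norm, and $\mathcal H(J_z\cap B^\pm)\to0$. Define

$$\hat U=\ell\ \text{ in }B',\qquad\hat U=U_\rho-z\ \text{ in }B\setminus B'.$$

There are three contributions to $\sigma_{\hat U}(B\setminus B')$.

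- The function $U_\rho$ contributes at most $C\kappa+o(1)$, by weak convergence.
- The function $z$ contributes $o(1)$ in $B^\pm$, and at most $C\kappa+o(1)$ on the planes $y\cdot\nu=\pm\kappa$ within the annulus.
- On $\partial B'$, jumps of $\hat U$ or $\nabla\hat U$ occur only where the outer trace of $1_Z$ vanishes. By continuity of the trace, this set has area at most $C\kappa+o(1)$. The gradient jumps there are at most $2\|G\|_\infty$.

Here $C$ depends only on $d$ and $\|G\|_\infty$. Given $\varepsilon'>0$, we can thus choose $\kappa=\kappa(x)$ so that, for all small $\rho$,

$$\sigma_{\hat U}(B\setminus B')\le\varepsilon'\,m_{U_\rho}(B).\tag{4.3}$$

*Step 3: covering.* By the Vitali–Besicovitch theorem, finitely many disjoint closed balls of this kind, with $m_u$-null boundaries, cover all but $\varepsilon'$ of $m_u$. Their total volume can be taken arbitrarily small. Make the replacement in each ball, and let $O$ be the union of the inner balls.

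The resulting function equals $u$ near the outer spheres and is bounded by $\|u\|_\infty+1$ if the radii are small. Summing (4.2) and (4.3) and taking $\varepsilon'$ small proves the lemma. ∎

We now cut out the remaining jumps and smooth elsewhere. The division into good and bad cubes is a standard device for free-discontinuity problems; see, e.g., [5].

**Lemma 4.4.** *If $u\in\mathscr X$ and $\Omega'\Subset\Omega$ is an open convex polytope, then $\overline{\mathcal R}(u;\Omega')\le\mathcal N(u)$.*

*Proof.* Suppose first that $u$ has the structure of $\hat u$ in Lemma 4.3. We claim that, for $L\ge2\sqrt d$,

$$\overline{\mathcal R}(u;\Omega')\le\mathcal N(u)+CL^{-1}|D\nabla u|(\Omega)+CL^{d-1}\varepsilon,\tag{4.4}$$

with $C$ depending only on $d$ and $\psi$. The lemma then follows from Lemma 4.3 and lower semicontinuity, by letting $\varepsilon\to0$ and afterwards $L\to\infty$.

Put $G=\nabla u$. Choose a finite union $P\subset O$ of closed cubes such that $m_u(\Omega\setminus\operatorname{int}P)<2\varepsilon$ and $\partial P$ meets the flat interfaces in $O$ in an $\mathcal H$-null set.

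*Step 1: smoothing.* For $z\in h\mathbb Z^d$ near $\overline{\Omega'}$, let $Q_z=z+(-h,h)^d$. Let $\ell_z$ be an affine function whose gradient is the mean of $G$ on $Q_z$, and for which $u-\ell_z$ has median $0$ there. Then

$$\int_{Q_z}|G-\nabla\ell_z|\,dx\le Ch|DG|(Q_z).$$

Call $z$ *good* if $\mathcal H(J_u\cap Q_z)\le\theta h^{d-1}$, and *bad* otherwise. Fix $\theta=\theta(d)$ small. For good $z$, (4.1) gives

$$|u-\ell_z|\le\tau_z:=\theta^{-1}h^{2-d}|DG|(Q_z)$$

on $Q_z$, outside a set of volume at most $h^d/4$.

If $z,z'$ are good vertices of a grid cell $K$, then $|\ell_z-\ell_{z'}|\le\tau_z+\tau_{z'}$ on half of $K$. The difference is affine, so it is at most $C(\tau_z+\tau_{z'})$ on all of $K$. Let $y_h=\sum_z\chi_z\ell_z$, where $\chi_z$ are the multilinear hat functions. Since $\sum_z\nabla\chi_z=0$, a cell with only good vertices satisfies

$$\int_K|\nabla y_h-G|\,dx\le Ch\sum_{z\text{ vertex of }K}|DG|(Q_z).\tag{4.5}$$

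Put $\delta=Lh$ and $v_h=\varrho_\delta*y_h$, with a standard radial mollifier. The functions $v_h$ are uniformly bounded and converge to $u$ at its Lebesgue points. Also, $v_h(x)=u(x)$ if $u$ is affine on $B_{2\delta}(x)$.

Let $S_h$ be the union of those cubes $z+[-2\delta,2\delta]^d$, with $z$ bad, that meet $\overline{\Omega'}\setminus\operatorname{int}P$. The $Q_z$ have bounded overlap, so for small $h$ there are at most $C\varepsilon h^{1-d}$ such cubes. Hence

$$|S_h|\to0,\qquad\limsup_{h\to0}\mathcal H(\partial S_h)\le CL^{d-1}\varepsilon.\tag{4.6}$$

*Step 2: the bulk energy.* For $x\in W_h:=\Omega'\setminus(P\cup S_h)$, (4.5) gives

$$|\nabla v_h-\varrho_\delta*G|(x)+\delta\,|\nabla^2v_h-\varrho_\delta*DG|(x)\le CL^{-1}\delta^{1-d}|DG|(B_{2\delta}(x)).\tag{4.7}$$

Write $DG=M|DG|$. By Fubini's theorem,

$$\int_{W_h}\|\mathrm H_\psi(v_h)\|_*dx\le\frac CL|DG|(\Omega)+\int_\Omega\int_{W_h}\varrho_\delta(x-y)\,\|A(\nabla v_h(x))M(y)\|_*\,dx\,d|DG|(y).$$

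The inner integral is at most $C$, and it eventually vanishes for $y\in\operatorname{int}P$.

For $|DG|$-almost every $y\notin J_G$, the limit $\tilde G(y)$ exists and $\delta^{1-d}|DG|(B_{3\delta}(y))\to0$. Indeed, the exceptional set is $\sigma$-finite for $\mathcal H$, and the diffuse part of $DG$ does not charge such sets. At these points, (4.7) shows that $\nabla v_h\to\tilde G(y)$ uniformly on $W_h\cap B_\delta(y)$. The reverse Fatou lemma and the chain rule give

$$\limsup_{h\to0}\int_{W_h}\|\mathrm H_\psi(v_h)\|_*dx\le\mathcal N(u;\Omega\setminus\operatorname{int}P)+CL^{-1}|DG|(\Omega)+C\varepsilon.\tag{4.8}$$

*Step 3: assembly.* Apply Lemma 4.1 to $v_h$ and $W_h$. We obtain a continuous piecewise-linear $\hat v_h$ with errors at most $h$ in the uniform norm and in the energy bound. By the second claim of that lemma, we may require $\hat v_h=u$ near $\partial P$, except within distance $C\delta$ of the flat interfaces. The set $S_h$ also meets $\partial P$ only within such a distance. This exceptional part of $\partial P$ has area $o(1)$.

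Define $w_h=u$ on $P$, $w_h=0$ on $S_h\setminus P$, and $w_h=\hat v_h$ on $W_h$. Then $w_h$ is piecewise linear and $w_h\to u$ in $L^p(\Omega')$. By (2.2),

$$\mathcal N(w_h;\Omega')\le\mathcal N(u;\operatorname{int}P)+\mathcal R(\hat v_h;W_h)+4\mathcal H(\partial S_h)+o(1).$$

Now (4.6), (4.8) and Lemma 4.2 give (4.4). ∎

We call $u\in BV(\Omega)$ *tame* if

$$\liminf_{s\to\infty}\operatorname{Per}(\{|\nabla u|>s\};\Omega)=0.$$

This holds if $\nabla u\in L^\infty$. By the coarea formula, it also holds if $\nabla u\in BV$. The preceding lemmas lead to our main result.

**Theorem 4.1.** *Let $\psi$ satisfy A1–A2, and let $u\in BV(\Omega)\cap L^p(\Omega)$ be tame. Then*

$$\overline{\mathcal R}(u)=\mathcal N(u).$$

*In particular, $\overline{\mathcal R}(u)=\int_\Omega\|\mathrm H_\psi(u)\|_*dx$ for $u\in C^2(\overline\Omega)$.*

*Proof.* By Theorem 3.1, it suffices to prove $\overline{\mathcal R}(u)\le\mathcal N(u)$ when $\mathcal N(u)<\infty$.

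Suppose first that $u\in\mathscr X$, and assume $0\in\Omega$. For $t<1$, the function $u^t(x)=u(tx)/t$ satisfies

$$\overline{\mathcal R}(u^t)=t^{1-d}\,\overline{\mathcal R}(u;t\Omega)\le t^{1-d}\mathcal N(u)$$

by Lemma 4.4. Letting $t\to1$ proves the claim.

In general, tameness and the coarea formula provide $s_k,s_k'\to\infty$ such that $K_k=\{|\nabla u|>s_k\}\cup\{|u|>s_k'\}$ has perimeter tending to $0$. Put $u_k=u1_{\Omega\setminus K_k}$. Then $u_k\in BV\cap L^\infty$, $u_k\to u$ in $L^p$, and $\Phi(\nabla u_k)=V1_{\Omega\setminus K_k}\in BV$.

At points where $K_k$ has density $0$, the approximate limits of $V$ have modulus at most $\phi(s_k)<1$. By admissibility, $D^cu$ does not charge these points, so $D^cu_k=0$. The product rule [3, Theorem 3.84] and (2.2) give

$$2(1-\phi(s_k))\,\mathcal H(J_{u_k})\le\mathcal N(u_k)\le\mathcal N(u)+4\operatorname{Per}(K_k;\Omega).$$

Since $\Phi^{-1}$ is locally Lipschitz, $\nabla u_k\in BV$. Thus $u_k\in\mathscr X$, and lower semicontinuity completes the proof. ∎

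Theorem 4.1 shows that an edge costs the distance from $V^-$ to $V^+$ by way of its own normal. No fine polyhedral structure can lower this cost.

**Remark 4.1.** For $h>0$ and a set $K$ of finite perimeter, we get $\overline{\mathcal R}(h1_K)=2\operatorname{Per}(K;\Omega)$. This agrees with the values $4\pi R$ and $4R$ found in [13, Lemmas 3.1 and 3.3] along special smooth approximations of a disk and a corner.

## 5. Consequences for the denoising models

### 5.1. The Jacobian form

Let $e_\lambda=\inf_{v\in\mathscr P_c}E_\lambda(v)$.

**Theorem 5.1.** *Let $\psi$ satisfy A1–A2, $f\in L^p(\Omega)$ and $\lambda>0$. Then*

$$e_\lambda=\inf\Big\{\lambda\mathcal N(u)+\frac1p\|u-f\|_p^p:\ u\in BV\cap L^p\text{ tame}\Big\}.$$

*If $f\in C^2(\overline\Omega)$, then $e_\lambda/\lambda\to\int_\Omega\|\mathrm H_\psi(f)\|_*dx$ as $\lambda\to0$. If, in addition, $\nabla^2f$ has rank at least two somewhere, then $e_\lambda>E_\lambda(f)$ for all small $\lambda$.*

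*Proof.* The identity follows from Theorem 4.1, since members of $\mathscr P_c$ are tame and satisfy $\mathcal N=\mathcal R$.

For $f\in C^2(\overline\Omega)$, it gives $e_\lambda\le\lambda\mathcal N(f)$. Choose $v_\lambda\in\mathscr P_c$ with $E_\lambda(v_\lambda)\le e_\lambda+\lambda^2$. Then $v_\lambda\to f$ in $L^p$, and Theorem 3.1 gives $\liminf e_\lambda/\lambda\ge\mathcal N(f)$.

Finally, $\mathrm H_\psi(f)$ has the same rank as $\nabla^2f$, and the nuclear norm exceeds the Frobenius norm in rank at least two. ∎

For such data and small $\lambda$, no minimizing sequence of (1.1) consists of continuous piecewise-linear images. The limiting ratio $e_\lambda/E_\lambda(f)$ is at most $\sqrt d$. It equals $\sqrt d$ for the radial image with $\Phi(\nabla f)=cx$ and small $c>0$, which is a spherical cap in the Weingarten map model.

**Remark 5.1.** All Schatten norms give the same regularizer on $\mathscr P_c$. Among them, the nuclear norm is therefore the only one for which every $C^2$ image can be approximated in energy by continuous piecewise-linear images.

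### 5.2. The divergence form

The matrix $\mathrm H_\psi(u)=A\nabla^2u$ is similar to $A^{1/2}\nabla^2u\,A^{1/2}$, so its eigenvalues $\kappa_1,\dots,\kappa_d$ are real.

**Theorem 5.2.** *Let $\psi$ satisfy A1–A2 and $u\in C^2(\overline\Omega)$. Then*

$$\overline{\mathcal R}_{\rm div}(u)=\int_\Omega\sum_{i=1}^d|\kappa_i|\,dx.$$

*Proof.* The upper bound is Lemma 4.1. For the lower bound, let $v_n\in\mathscr P_c$ tend to $u$ in $L^1$ with $\mathcal R_{\rm div}(v_n)$ bounded. Put $V_n=\Phi(\nabla v_n)$ and $V=\Phi(\nabla u)$.

We first use the truncation argument of [4]. For $0\le\varphi\in C_c^1(\Omega)$, test $\operatorname{div}(\varphi(V_n-V))$ with $v_n-u$ truncated at $\pm\varepsilon$. This gives

$$\int_{\{|v_n-u|<\varepsilon\}}\varphi\,(V_n-V)\cdot(\nabla v_n-\nabla u)\,dx\le C_\varphi\varepsilon.$$

The scalar product is nonnegative. Since $\nabla u$ is bounded, it is at least some $c_\tau>0$ where $|\nabla v_n-\nabla u|\ge\tau$. Letting $n\to\infty$ and then $\varepsilon\to0$ shows that $\nabla v_n\to\nabla u$ in measure.

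Now fix $\varepsilon>0$. By compactness, there is $\tau>0$ such that, for every $\xi\in\nabla u(\overline\Omega)$ and $S=A(\xi)^{1/2}$,

$$A(\xi)\le(1+\varepsilon)A(\eta)\quad\text{whenever }|S(\eta-\xi)|\le2\tau.$$

Let $Q\subset\Omega$ be an open cube and let $\xi$ be the gradient of $u$ at its center. Assume that $Q$ is so small that $|S(\nabla u-\xi)|<\tau$ on it. The map

$$\Pi(y)=\min\{|y|,(2\tau-|y|)^+\}\,\frac y{|y|},\qquad\Pi(0)=0,$$

is $1$-Lipschitz. Put $\Theta(\eta)=\Pi(S(\eta-\xi))$.

Across a crease of $v_n$ with normal $\nu$, the two gradients are joined by a segment $I$ parallel to $\nu$. Since $\Theta$ vanishes where $|S(\eta-\xi)|\ge2\tau$, integration along $I$ gives

$$\big|[\Theta(\nabla v_n)]\big|\,|S\nu|\le(1+\varepsilon)\int_I\nu\cdot A(\eta)\nu\,d\mathcal H^1(\eta)=(1+\varepsilon)\big|[V_n]\cdot\nu\big|.$$

The left side is the nuclear norm of the density of $D(\Theta(\nabla v_n))S$. Also, $\Theta(\nabla v_n)\to S(\nabla u-\xi)$ in $L^1(Q)$. Lower semicontinuity yields

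$$(1+\varepsilon)\liminf_n\mathcal R_{\rm div}(v_n;Q)\ge\int_Q\|S\,\nabla^2u\,S\|_*\,dx.$$

Sum over the cubes of a grid, let their side tend to $0$, and then let $\varepsilon\to0$. ∎

For $d=2$ and $\psi(s)=(1+s^2)^{-1/2}$, the $\kappa_i$ are the principal curvatures of the image surface. Thus piecewise-linear approximation turns the mean curvature integrand $|\kappa_1+\kappa_2|$ into $|\kappa_1|+|\kappa_2|$. It recovers second-order information that (1.2) misses on smooth images [13, Remark 2.2]. For example, a nonplanar minimal graph has zero mean curvature but positive piecewise-linear cost.

## 6. Conclusion

Under A1–A2, the piecewise-linear closure of TSGV on tame images is the explicit functional (2.1). It uses the nuclear norm in the bulk and charges edges independently of their contrast. For the divergence model and $C^2$ images, the closure integrates the absolute eigenvalues of the same matrix.

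Two cases are not settled here. For images that are not tame, such as those whose slope becomes infinite along an entire hypersurface, we have proved only the lower bound. We have also not determined the closure of the divergence model on nonsmooth images.
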